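\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eg}{\epsilon_g}
\journal{a journal}

\begin{document}
\begin{frontmatter}

\title{Site-Symmetric Hidden Unit Specialization at High Temperature:
An Elementary Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider shallow networks of $K$ hidden units which learn from a
matching teacher, in the high-temperature limit and with site-symmetric
order parameters. For this model, Oostwal, Straat and Biehl reported that
specialization is discontinuous for $K\geq3$ sigmoidal (erf) units and
continuous for any number of rectified linear units (ReLU). We show that
the second statement is false for every finite $K\geq3$, and we prove the
corrected result by elementary means. One Taylor expansion with
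non-negative coefficients governs both activations. For $K\geq3$ its cubic
term forces a discontinuous transition, and a suboptimal minimum competes
with the equilibrium at all large training set sizes. The ReLU transition
is continuous for $K=2$ and in the limit $K\to\infty$. In that limit the
critical size tends to $2\pi$ and the two competing ReLU states generalize
equally well, whereas the sigmoidal jump survives. The proof needs no
numerical minimization, no scaling ansatz and no replicas.
\end{abstract}

\begin{keyword}
Neural Networks, Phase Transitions, Statistical Physics
\end{keyword}
\end{frontmatter}

\section{Introduction}

Rectified linear units have replaced sigmoidal ones in many applications of
layered neural networks. Student teacher models offer a setting in which
the consequences of this choice can be calculated. In the statistical
physics of learning \cite{SST}, the typical outcome of training is the
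minimizer of a free energy that depends on a few overlaps. Hidden units
begin to represent individual teacher units only beyond a critical number
of examples, and the order of this transition indicates whether training
has to overcome a barrier.

Large sigmoidal networks were treated by Kang et al.\ \cite{Kang}. Biehl,
Schl\"osser and Ahr \cite{BSA} minimized the site-symmetric
high-temperature free energy numerically for finite numbers $K$ of sigmoidal
units, and analytically for $K\to\infty$. Oostwal, Straat and Biehl
\cite{OSB} carried this program over to the ReLU. Their main result has
three parts:
\begin{itemize}
\item[(I)] With $K\geq3$ sigmoidal units the transition is discontinuous,
and a poorly generalizing state survives for very large training sets.
\item[(II)] With ReLU the transition is continuous for every $K$.
\item[(III)] With ReLU, two differently specialized states compete for
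large training sets, and their errors agree as $K\to\infty$.
\end{itemize}
Recently, Afanah and Rosenow \cite{AR} obtained a continuous ReLU transition
at general temperature from a replica calculation. They take $K\to\infty$
and assume that the off-diagonal overlaps are of order $1/K$. General
activations have been studied by means of Hermite expansions in \cite{CRB},
an article with which we could not compare in detail, and for the storage
problem in \cite{NO}. We know of no earlier proof of (I)--(III) that covers
finite $K$.

Our aim is a short proof within the model of \cite{OSB}, that is, at high
temperature and under site symmetry. The result cannot be proved as it
stands, because \emph{(II) is false for $3\leq K<\infty$}. We prove (I) and
(III), we prove (II) for $K=2$ and for $K\to\infty$, and we prove that the
transition is discontinuous for all other $K\geq2$. The ReLU jump tends to
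zero as $K$ grows, so the contrast between the activations is recovered for
wide hidden layers.

The simplification comes from expanding in the specialization while the
\emph{mean} student teacher overlap is held fixed. This leaves half of the
entropy untouched, and all Taylor coefficients of the error have a known
sign. The order of the transition can then be read off for both activations
and all $K\geq3$, without solving for the order parameters. The principle
that a cubic term excludes a continuous transition is Landau's
\cite{Landau} and is familiar from the mean-field Potts model \cite{Wu}.
The special symmetry of $K=2$ was already pointed out in \cite{BSA}.

Section \ref{model} defines the model. Section \ref{results} contains the
theorem and its proof, apart from three elementary estimates which are
given in the Appendix. Section \ref{conclusion} lists what remains open.

\section{Model and Analysis}\label{model}

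\subsection{Network architecture and activation functions}

The student maps an input $\boldsymbol\xi\in\mathbb R^N$ to
$K^{-1/2}\sum_{i=1}^K g(\mathbf w_i\cdot\boldsymbol\xi)$, with unit vectors
$\mathbf w_i$ and $K\geq2$. The activation is either sigmoidal,
$g(x)=1+\mathrm{erf}(x/\sqrt2)$, or the ReLU, $g(x)=\max\{0,x\}$.

For standard Gaussians $X,Y$ with correlation $c$, let $\phi(c)$ be the
covariance of $g(X)$ and $g(Y)$, and put $p=\phi'$. Then $\phi(0)=0$, and
Gaussian integration by parts gives $p(c)=\langle g'(X)g'(Y)\rangle$. This
is a Gaussian integral in one case and an orthant probability in the other
(cf.\ \cite{SaadSolla,ChoSaul}):
\[
p(c)=\frac{2}{\pi\sqrt{4-c^2}}\quad\text{(sigmoidal)},\qquad
p(c)=\frac14+\frac{\arcsin c}{2\pi}\quad\text{(ReLU)}.
\]
The following properties are immediate from these formulas.
\begin{itemize}
\item[(P1)] $\phi(c)=\sum_{k\geq1}a_kc^k$ on $[-1,1]$, with $a_k\geq0$,
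$a_1>0$ and infinitely many $a_k>0$. Hence all derivatives of $\phi$ are
positive on $(0,1)$.
\item[(P2)] On $(-1,1)$ we have $0<p\leq\frac12$ and
$(1-c^2)p'(c)\leq\frac1{2\pi}$. Moreover $p(c)\geq\frac16$ for
$c\geq-\frac12$.
\item[(P3)] $p'(c)/p(c)\geq-|c|/3$. The function $z(r)=rp'(r)/p(r)$ increases
on $(0,1)$, and $z(1/\sqrt2)<\frac12$.
\end{itemize}
We write $\psi(c)=\phi(c)-p(0)c$ for the nonlinear part of $\phi$. It is odd
for sigmoidal units and even for the ReLU.

\subsection{Generalization error and order parameters}

The teacher has the same form as the student, with $K$ orthonormal vectors
$\mathbf w_j^*$, and the inputs are standard Gaussian. Site symmetry means
\[
\mathbf w_i\cdot\mathbf w_i^*=R,\qquad
\mathbf w_i\cdot\mathbf w_j^*=S,\qquad
\mathbf w_i\cdot\mathbf w_j=C\qquad(i\neq j).
\]
Put $n=K-1$. Both outputs have the same mean, so half of their mean squared
difference is\footnote{This agrees with Eq.~(11) of \cite{BSA}. The
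sigmoidal formula printed in \cite{OSB} has an extra prefactor $1/K$, which
does not match the value $\eg=1/3$ quoted there for $R=S=C=0$.}
\begin{equation}\label{eg}
\eg=\phi(1)-\phi(R)-n\phi(S)+\tfrac n2\phi(C).
\end{equation}
We use the coordinates
\[
d=R-S,\qquad m=R+nS,\qquad r=m/K.
\]
Thus $r$ is the mean overlap, $R=r+nd/K$ and $S=r-d/K$. A state is
\emph{specialized} if $d\neq0$.

\subsection{Thermal equilibrium and the high-temperature limit}

The components of the $\mathbf w_i$ orthogonal to the teacher have a Gram
matrix with the eigenvalues
\[
A=1+nC-m^2\quad\text{(once)},\qquad B=1-C-d^2\quad\text{($n$ times)}.
\]
The entropy is half the logarithm of its determinant. For $P$ examples at
inverse temperature $\beta\to0$, with $\alpha=\beta P/(KN)$ fixed and
$N\to\infty$, the model of \cite{BSA,OSB} is defined by the free energy
\begin{equation}\label{F}
F=\alpha K\eg-s,\qquad s=\tfrac12\ln(AB^n),\qquad
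\text{on }\Omega=\{A>0,\ B>0\}.
\end{equation}
An \emph{equilibrium} is a global minimizer of $F$ on $\Omega$. Local minima
also refer to $\Omega$.

On $\Omega$ we have $-1/n<C<1$ and
\begin{equation}\label{trace}
A+nB=K-m^2-nd^2=K(1-R^2-nS^2).
\end{equation}
Hence $\Omega$ is bounded, $r^2<1/K$ and $s\leq0$. Also $F\to\infty$ at the
boundary. Minimizers therefore exist on $\Omega$, on its half $d\leq0$ and
on the plane $d=0$. For bounded $\alpha$ they stay in a compact set, and
their limits are again minimizers.

Let $D$ be the mean of $p'$ between $S$ and $R$, so that $D=p'(r)$ if $d=0$.
Differentiation with respect to $m$, $C$ and $d$ gives the stationarity
conditions
\begin{align}
m&=\alpha A\,[p(R)+np(S)],\label{sm}\\
1/A-1/B&=\alpha Kp(C),\label{sC}\\
d\,(\alpha DB-1)&=0.\label{sd}
\end{align}
In particular, \emph{$r>0$ at every stationary point}. We abbreviate
$E=[p(R)+np(S)]/m$, so that (\ref{sm}) reads $\alpha EA=1$. By
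(\ref{trace}), $B\leq2(1-c^2)$ for all $c$ between $S$ and $R$. With (P2)
this gives
\begin{equation}\label{DB}
DB\leq1/\pi .
\end{equation}
So there is no specialized stationary point for $\alpha<\pi$.

\section{Results and Discussion}\label{results}

Let $\omega_0(\alpha)$ minimize $F$ on the plane $R=S$, and let
$\omega_-(\alpha)$ be any minimizer on the half $R\leq S$. Both are
stationary points of $F$, because (\ref{sd}) holds automatically on the
plane. The \emph{jump} of a quantity at a critical value $\alpha_c$ is the
difference between its value at $\omega_0(\alpha_c)$ and its value at a
limit point of equilibria as $\alpha\downarrow\alpha_c$.

\begin{theorem}
Consider the site-symmetric high-temperature free energy (\ref{F}), with
$K\geq3$ sigmoidal units or $K\geq2$ rectified linear units. The state
$\omega_0(\alpha)$ is unique, and there are $K$-dependent numbers
$\pi\leq\alpha_c\leq\alpha_d<\infty$ with the following properties.
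\begin{itemize}
\item[(a)] For $\alpha<\alpha_c$ the only equilibrium is $\omega_0$. For
$\alpha>\alpha_c$ all equilibria are specialized, and their error tends to
$0$ as $\alpha\to\infty$. The state $\omega_0$ is a local minimum for
$\alpha<\alpha_d$. For $\alpha>\alpha_d$ it is not, and $\omega_-$ is a
local minimum with $R<S$.

\item[(b)] For $K\geq3$ and either activation the transition is
discontinuous: at $\alpha_c$, $R-S$ jumps up and $\eg$ jumps down. We have
$\alpha_c<\alpha_d$, and a local minimum with $R>S$ exists already slightly
below $\alpha_c$. Above $\alpha_c$ all equilibria have $R>S$, and they tend
to $(R,S,C)=(1,0,0)$ as $\alpha\to\infty$. The error of $\omega_-$ is
bounded away from $0$, uniformly in $\alpha$.

\item[(c)] For sigmoidal units,
$\eg(\omega_-)\geq\frac16(\frac13-\frac1\pi)$ for all $\alpha$ and
$K\geq3$. As $K\to\infty$, the jumps stay bounded away from $0$,
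$\alpha_d\sim4\pi K$, and $\alpha_c$ tends to
\begin{equation}\label{astar}
\alpha_*=\inf_{0<\delta<1}\frac{-\ln(1-\delta^2)}{2\psi(\delta)}.
\end{equation}
For fixed $\alpha$, $\eg(\omega_0)\to\frac13-\frac1\pi$.

\item[(d)] For the ReLU with $K=2$ the transition is continuous. We have
$\alpha_c=\alpha_d$, and just above it the equilibria are two mirror images
with $|R-S|\sim\mathrm{const}\cdot(\alpha-\alpha_c)^{1/2}$.

\item[(e)] For the ReLU with $K\to\infty$, the jumps tend to $0$ and
$\alpha_c,\alpha_d\to2\pi$. Let $\rho=0$ for $\alpha\leq2\pi$, and otherwise
let $\rho\in(0,1)$ be the unique solution of
\[
\alpha=\frac{2\pi\rho}{(1-\rho^2)\arcsin\rho}.
\]
For fixed $\alpha$, the equilibria tend to $(R,S,C)=(\rho,0,0)$ and
$\omega_-$ tends to $(-\rho,0,0)$. Both errors tend to
\[
\frac14-\frac{\sqrt{1-\rho^2}+\rho\arcsin\rho}{2\pi}.
\]
Finally, $\rho^2\sim3(\alpha-2\pi)/(5\pi)$ as $\alpha\downarrow2\pi$.
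\end{itemize}
\end{theorem}

Two sigmoidal units are not part of (I)--(III) and are not treated here; see
\cite{BSA}.

\subsection{Expansion in the specialization}\label{expansion}

Fix $r>0$ and $C$. Then $A$ is fixed, $B$ is even in $d$, and $\eg$ depends
on $d$ only through
\begin{equation}\label{key}
\phi(R)+n\phi(S)=\sum_{j\geq0}\frac{n^j+(-1)^jn}{K^j}\,
\frac{\phi^{(j)}(r)}{j!}\,d^{\,j}.
\end{equation}
The series converges on $\Omega$, where $r+n|d|/K<1$. By (P1), \emph{all of
its coefficients are non-negative}. The linear one vanishes. The other odd
ones vanish for $K=2$ and are positive for $K\geq3$. We draw three
conclusions.

First, for $K\geq3$, replacing $d<0$ by $-d$ lowers $F$. So all equilibria
have $d\geq0$. For $K=2$, $F$ is even in $d$ and we may assume the same.

Second, differentiating (\ref{key}) with respect to $r$ gives
\begin{equation}\label{Ebound}
E\geq p(r)/r\qquad\text{for }d\geq0,
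\end{equation}
with equality at $d=0$.

Third,
\begin{equation}\label{landau}
F-F|_{d=0}=\frac n2\Big[\frac1{1-C}-\alpha p'(r)\Big]d^2
-\alpha\,\frac{n(n-1)}{6K}\,p''(r)\,d^3+O(d^4).
\end{equation}
Call an unspecialized stationary point \emph{marginal} if the bracket
vanishes, that is, if $\alpha DB=1$. Since $p''(r)>0$,
\begin{equation}\label{nomin}
\text{\emph{for $K\geq3$, a marginal point is not a local minimum.}}
\end{equation}

This already refutes (II). In a continuous transition, specialized
equilibria converge to an unspecialized one. By (\ref{sd}) they satisfy
$\alpha DB=1$, so their limit is both marginal and a global minimum. This
contradicts (\ref{nomin}).

\subsection{Location and order of the transition}

To see that there is exactly one transition, and that the error jumps as
well, we use two facts which are proved in the Appendix.

\begin{lemma}\label{entropy}
Let $\omega\neq\omega_0$ be stationary points at the same $\alpha$, with
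$d\geq0$ at $\omega$ and $d=0$ at $\omega_0$. Then $s(\omega)<s(\omega_0)$.
\end{lemma}

In particular there is only one unspecialized stationary point, and so
$\omega_0(\alpha)$ is continuous in $\alpha$.

\begin{lemma}\label{marginal}
In the cases of the Theorem there is an $\alpha_d\in[\pi,\infty)$ such that,
at $\omega_0(\alpha)$, the quantity $\alpha DB-1$ has the sign of
$\alpha-\alpha_d$.
\end{lemma}

\begin{proof}[Proof of (a)]
By (\ref{landau}) and Lemma \ref{marginal}, $\omega_0$ is a strict local
minimum for $\alpha<\alpha_d$. For $\alpha>\alpha_d$ it is unstable towards
both signs of $d$. Then $\omega_-$ has $d<0$ and is a local minimum.

Put $T=1/\alpha$, and let $\Phi(T)$ and $\Phi_0(T)$ be the minima of
$K\eg-Ts$ on $\Omega$ and on the plane $d=0$. Both are concave. Wherever one
of them is differentiable, its derivative is $-s$ at each of its
minimizers. The function $\Phi_0$ is differentiable everywhere, since its
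minimizer is continuous. By Lemma \ref{entropy}, $(\Phi_0-\Phi)'\leq0$
almost everywhere. So the continuous gap $\Phi_0-\Phi\geq0$ is
non-decreasing in $\alpha$. It is zero for $\alpha<\pi$ and positive for
$\alpha>\alpha_d$. Hence it vanishes precisely on an interval
$(0,\alpha_c]$ with $\pi\leq\alpha_c\leq\alpha_d$. For $\alpha<\alpha_c$ we
get $\Phi'=\Phi_0'$, so every equilibrium has entropy $s(\omega_0)$ and
equals $\omega_0$.

Finally, $s\leq0$ shows that the equilibrium error is at most
$\eg(\omega)-s(\omega)/(\alpha K)$ for any $\omega\in\Omega$. Take
$\omega=(R,0,0)$, let $\alpha\to\infty$, and then let $R\to1$.
\end{proof}

\begin{proof}[Proof of (b)]
The state $\omega_0(\alpha_c)$ is an equilibrium. By (\ref{nomin}) it is not
marginal, so $\alpha_c<\alpha_d$. A limit point $\omega$ of equilibria as
$\alpha\downarrow\alpha_c$ is an equilibrium with $d\geq0$ and
$\alpha_cDB=1$. It therefore differs from $\omega_0$ and has $d>0$. Its free
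energy equals that of $\omega_0$ and, by Lemma \ref{entropy}, its entropy is
smaller. Thus $\eg(\omega)<\eg(\omega_0)$.

As $\omega_0$ is a strict local minimum, the specialized equilibria at
$\alpha_c$ form a compact set. Choose a compact neighborhood of this set in
$\Omega\cap\{d>0\}$. The minimum of $F$ over it is attained only in its
interior, and this remains true for $\alpha$ near $\alpha_c$.

For the remaining claims write $\eg=\sum_ka_ke_k$, where
\begin{equation}\label{ek}
e_k=1-R^k-nS^k+\tfrac n2C^k
=\frac1{2K}\Big\|\sum_i\mathbf w_i^{\otimes k}
-\sum_i(\mathbf w_i^*)^{\otimes k}\Big\|^2\geq0
\end{equation}
is the usual tensor form of the error \cite{GLM}. Suppose that $\eg=0$ at a
point of the closure of $\Omega$. Then $2e_1=(1-m)^2+A=0$, so $m=1$ and
$C=0$. Also $e_k=0$ for infinitely many $k$, and $S^2\leq1/2$ by
(\ref{trace}). This forces $|R|=1$, hence $S=0$ and $R=m=1$. So $(1,0,0)$ is
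the only zero of $\eg$. By compactness, the equilibria converge to it, and
$\eg$ has a positive lower bound on the half $R\leq S$.
\end{proof}

\subsection{Large hidden layers}\label{wide}

For $K\to\infty$ a single variable remains. Define
\[
f_\alpha(\delta)=\alpha\,[\psi(1)-\psi(\delta)]-\tfrac12\ln(1-\delta^2),
\qquad|\delta|<1 .
\]

\begin{lemma}\label{limit}
Let $K\to\infty$ and $\alpha_K\to\alpha\in(0,\infty)$. Take equilibria
(respectively, states $\omega_-$) at $\alpha_K$, and pass to a subsequence
with $d\to\delta$. Then $\delta$ minimizes $f_\alpha$ on $(-1,1)$
(respectively, on $(-1,0]$). Moreover $(R,S,C)\to(\delta,0,0)$ and
$\eg\to\psi(1)-\psi(\delta)$.
\end{lemma}

\begin{proof}
At any stationary point with $K\geq3$, Eqs.\ (\ref{sm}), (\ref{sC}) and (P2)
give
\begin{equation}\label{apriori}
A<\frac6{\alpha_KK},\qquad
0<m=\Big(1-\frac AB\Big)\frac{p(R)+np(S)}{Kp(C)}<3 .
\end{equation}
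So $S=(m-d)/K$ and $C=(A+m^2-1)/n$ are $O(1/K)$, and $B\to1-\delta^2$. By
(\ref{sd}), $|d|=\alpha_KB\,|p(R)-p(S)|\leq\alpha_KB/2$, which excludes
$|\delta|=1$. Now (\ref{apriori}) gives $m\to1$, hence $nC\to0$ and
$nS\to1-\delta$. By (\ref{eg}), $\eg\to\psi(1)-\psi(\delta)$. Since
$1/A=O(K)$ by (\ref{sC}), we get $F/K\to f_\alpha(\delta)$.

For any $\delta'\in(-1,1)$, the trial states with $m=1$, $A=1/K$ and
$d=\delta'$ give $F/K\to f_\alpha(\delta')$ in the same way. Comparison with
them proves minimality.
\end{proof}

The same estimates locate $\alpha_d$. At the marginal point we have
$\alpha_d\geq\pi$ and $B=1-C\to1$, so (\ref{apriori}) again gives $m\to1$.
Therefore
\begin{equation}\label{ad}
\alpha_d=\frac1{B\,p'(m/K)}\sim
\begin{cases}4\pi K&\text{(sigmoidal)},\\ 2\pi&\text{(ReLU)}.\end{cases}
\end{equation}

Next define $\alpha_*$ by (\ref{astar}) for either activation. Then $0$
minimizes $f_\alpha$ if and only if $\alpha\leq\alpha_*$, and it is the only
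minimizer for $\alpha<\alpha_*$. Lemma \ref{limit} gives
$\limsup\alpha_c\leq\alpha_*$. Take a subsequence along which
$\alpha_c\to\alpha$ and specialized equilibria at $\alpha_c$ have
$d\to\delta$. If $\delta\neq0$, it is a nonzero minimizer of $f_\alpha$, so
$\alpha=\alpha_*$. If $\delta=0$, we pass to the limit in $\alpha_cDB=1$.
Thus
\begin{equation}\label{dichotomy}
\text{either}\quad\delta>0\ \text{ and }\ \alpha=\alpha_*,
\qquad\text{or}\quad\delta=0\ \text{ and }\ \alpha p'(0)=1 .
\end{equation}
The state $\omega_0(\alpha_c)$ is an equilibrium too, so its error tends to
$\psi(1)$. Along the subsequence, the jumps of $R-S$ and $\eg$ therefore
have the limiting sizes $\delta$ and $\psi(\delta)$.

\subsection{Sigmoidal units}

\begin{proof}[Proof of (c)]
Here $p'(0)=0$, so only the first case of (\ref{dichotomy}) occurs. Hence
$\alpha_c\to\alpha_*$ and the jumps stay away from $0$. For fixed $\alpha$
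and large $K$ we have $\omega_-=\omega_0$ by (\ref{ad}) and the following
observation: $f_\alpha$ has its only minimum on $(-1,0]$ at $0$, so
$\omega_-$ has $d\to0$, and then $\alpha DB\to0$ forces $d=0$ by (\ref{sd}).
Lemma \ref{limit} now gives $\eg(\omega_0)\to\psi(1)=\frac13-\frac1\pi$.

If $R\leq S$, then $R,S\leq n^{-1/2}$ by (\ref{trace}). For odd $k\geq3$
this implies $R^k+nS^k\leq n^{-1/2}(R^2+nS^2)\leq n^{-1/2}$. With $C>-1/n$
and $n\geq2$ we obtain
\[
e_k\geq1-n^{-1/2}-\tfrac12n^{-2}>\tfrac16 .
\]
Only odd $k$ occur in $\phi$, so (\ref{ek}) gives $\eg\geq\psi(1)/6$.
\end{proof}

Numerically, $\alpha_*\approx69.09$, the value found in \cite{BSA}.

\subsection{Rectified linear units}

\begin{proof}[Proof of (e)]
Now $f_\alpha$ is even, and
\[
f_\alpha'(\delta)=\frac{\delta}{1-\delta^2}
\Big[1-\frac{\alpha}{2\pi}\kappa(\delta)\Big],\qquad
\kappa(\delta)=(1-\delta^2)\frac{\arcsin\delta}{\delta}
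=1-\tfrac56\delta^2-\cdots
\]
The coefficients $1,\frac16,\frac3{40},\ldots$ of
$\arcsin(\delta)/\delta$ decrease. So $\kappa$ decreases strictly from $1$ to
$0$ on $[0,1]$. The minimizers of $f_\alpha$ are therefore exactly
$\pm\rho$, the stated asymptotics of $\rho$ holds, and $\alpha_*=2\pi$.

Since $p'(0)=1/(2\pi)$, both cases of (\ref{dichotomy}) give $\alpha=2\pi$.
The only minimizer of $f_{2\pi}$ is $0$, so the jumps tend to $0$. The other
claims follow from (\ref{ad}), Lemma \ref{limit} and
$\psi(-\rho)=\psi(\rho)$.
\end{proof}

For $K=2$ the odd terms of (\ref{key}) are absent. Part (d) is proved in
\ref{two} by showing that there is no specialized stationary point for
$\alpha\leq\alpha_d$.

\subsection{Practical relevance}

What distinguishes the two activations is $p'(0)$. For sigmoidal units it
vanishes, so the unspecialized state stays stable up to $\alpha\sim4\pi K$,
far beyond $\alpha_c$. For the ReLU it is positive, and the interval
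$(\alpha_c,\alpha_d)$ shrinks to a point as $K\to\infty$.

The following formal estimate is not part of the Theorem. It indicates why
the ReLU jump is easy to overlook. For large $K$, combining (\ref{landau})
with the quartic term of $f_{2\pi}$ suggests
\[
\frac FK\approx\mathrm{const}
+\frac12\Big(1-\frac\alpha{\alpha_d}\Big)d^2-\frac{d^3}{6K}+\frac{5d^4}{24}.
\]
This has a jump $d\approx2/(5K)$ and gives
$\alpha_d-\alpha_c\approx2\pi/(15K^2)$. For the example $K=10$ plotted in
\cite{OSB}, that interval has a length of about $0.004$.

\section{Conclusion and Outlook}\label{conclusion}

In the site-symmetric high-temperature model, specialization is
discontinuous for every finite $K\geq3$, with erf and with ReLU activations.
The reason is the positive cubic coefficient in (\ref{key}). Continuity of
the ReLU transition holds for $K=2$ and in the limit $K\to\infty$, in
agreement with the large-$K$ result of \cite{AR}. The poorly generalizing
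sigmoidal state and the two equally good states of wide ReLU networks are
as described in \cite{OSB}.

We have not addressed stability against perturbations that break site
symmetry, which was examined numerically in \cite{OSB}, nor the simulations
at finite temperature reported there. It would be interesting to know
whether the cubic term also decides the order of the transition at finite
$K$ and low temperature.

\appendix
\section{Mathematical Details}

\subsection{Comparison of entropies}

\begin{proof}[Proof of Lemma \ref{entropy}]
An index $0$ refers to $\omega_0$. By (P3), the functions $p(c)/(1-c)$ and
$(1+nc)p(c)^4$ have positive logarithmic derivatives on $(-1/n,1)$.

\emph{Case $C\geq C_0$.} Then $B\leq1-C\leq B_0$. If $B=B_0$, then $d=0$ and
$C=C_0$, so $A=A_0$ by (\ref{sC}) and $\omega=\omega_0$. Hence $B<B_0$. By
(\ref{sC}),
\[
\frac1{AB}=\frac1{B^2}+\frac{\alpha Kp(C)}B
>\frac1{B_0^2}+\frac{\alpha Kp(C_0)}{1-C_0}=\frac1{A_0B_0}.
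\]
Therefore $AB^n<A_0B_0^n$.

\emph{Case $C<C_0$.} Put $\theta=A/A_0=E_0/E$. By (\ref{Ebound}),
$r/p(r)\geq\theta\,r_0/p(r_0)$. The derivative of $\ln[r/p(r)]$ with respect
to $\ln r$ is $1-z\geq\frac12$, so $r\geq\min\{1,\theta^2\}\,r_0$. Now use
$1+nC=A+m^2$. If $\theta\geq1$, we get $C\geq C_0$, a contradiction. So
$\theta<1$ and
\[
1+nC\geq\theta^4(1+nC_0).
\]
Since $(1+nc)p(c)^4$ increases, $\theta p(C)<p(C_0)$. By (\ref{sC}),
$A/B=1-\alpha KAp(C)>A_0/B_0$. Thus $A<A_0$ and $B<\theta B_0<B_0$.
\end{proof}

\subsection{The marginal point}

\begin{proof}[Proof of Lemma \ref{marginal}]
All quantities refer to $\omega_0$. The product $\alpha DB$ is continuous in
$\alpha$ and at most $\alpha/\pi$. It suffices to show that it tends to
infinity and equals $1$ at most once.

We first claim that $C<r$. Otherwise (\ref{sC}) gives
$Kp(r)\leq Kp(C)<E=p(r)/r$, so $m<1$. But $A<B$ then gives $KC<m^2<Kr$, a
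contradiction. Hence $B>1-1/\sqrt2>\frac14$, and
\[
p(0)/r\leq E=Kp(C)+1/(\alpha B)\leq K/2+4/\alpha .
\]
So $r$ stays away from $0$ and $\alpha p'(r)B\to\infty$ as
$\alpha\to\infty$.

At a marginal point, $A/B=D/E=z(r)$. Solving this for $C$ and using
(\ref{sC}), we find
\[
C=\Gamma(r):=\frac{K^2r^2-1+z}{n+z},\qquad
Kp(\Gamma(r))=W(r):=\frac{p(r)}r-p'(r).
\]
Thus $r$ determines $C$ and $\alpha$. For $0<r<K^{-1/2}$ we have
$-1/n<\Gamma<1$ and
\[
\Gamma'=\frac{2K^2r+z'(1-\Gamma)}{n+z}>0,\qquad
W\leq\frac{p(0)}r,\qquad W'\leq-\frac{p(0)}{r^2},
\]
the last two by (P1). For the ReLU, $p$ increases, so $Kp(\Gamma)-W$
increases and has at most one zero.

For sigmoidal units, $p\geq p(0)$ confines the zeros to $r\leq1/K$. There
$z'=8r/(4-r^2)^2<\frac12$, so $\Gamma'\leq(2K+1)/n\leq\frac72$. Since
$|p'|\leq p(0)/2$, the derivative of $Kp(\Gamma)-W$ is at least
$(K^2-\frac74K)\,p(0)>0$.
\end{proof}

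\subsection{Two rectified linear units}\label{two}

\begin{proof}[Proof of (d)]
Multiply $\phi$ by $2\pi$ and put $T=2\pi/\alpha$. Now
$p=\frac\pi2+\arcsin$ and $q:=p'=(1-c^2)^{-1/2}\geq1$. Let $u=d^2$ and
$L=A+B=2-4r^2-u$. Specialized stationary points satisfy
\begin{equation}\label{sys}
EA=DB=T,\qquad E-D=2p(C).
\end{equation}
So does the marginal point, with $u=0$; we mark it by a star. We have
$r_*<\frac12$. Otherwise $A_*>0$ would give $C_*>0$, whereas
$2p(C_*)=W(r_*)\leq W(\frac12)=\frac{4\pi}3-\frac2{\sqrt3}<\pi$.

\emph{Two bounds.} Let $q_j,p_j\geq0$ be the Taylor coefficients of $q$ and
$p$ at $r$. Then
\[
D=\sum_{j\geq0}\frac{q_{2j}}{2j+1}\Big(\frac u4\Big)^j,\qquad
E=\frac1r\sum_{j\geq0}p_{2j}\Big(\frac u4\Big)^j .
\]
The factorization
$q(r+t)=q(r)(1-\frac t{1-r})^{-1/2}(1+\frac t{1+r})^{-1/2}$ shows that
$q_j\leq q(r)(1-r)^{-j}$. Since $p_j=q_{j-1}/j$ and $(1-r)q(r)\leq1<p(r)$,
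also $p_j\leq p(r)(1-r)^{-j}$. Summing the geometric series and using
$4(1-r)^2\geq2-4r^2$, we obtain
\begin{equation}\label{b1}
LD\leq q(r)\,(L+u/3),\qquad LE\leq(L+u)\,p(r)/r .
\end{equation}
Put $\eta=D-q(r)\geq0$. The ratio $\eta/u$ increases with $u$, so it is at
most its value at $\max\{R,S\}=1$. If $r\leq\frac12$, then at that point
$u\geq1$ and $D\leq\pi/2$. Hence
\begin{equation}\label{b2}
\eta\leq u\qquad\text{for }r\leq\tfrac12 .
\end{equation}

\emph{Every solution of (\ref{sys}) with $u>0$ has $T<T_*$.} Suppose first
that $r\geq r_*$. By (\ref{b1}),
\begin{equation}\label{c1}
\frac1T=\frac1{LE}+\frac1{LD}
\geq\frac r{(2-4r^2)\,p(r)}+\frac1{(2-4r^2-\frac23u)\,q(r)} .
\end{equation}
The right side increases strictly with $u$. At $u=0$ it increases with $r$
and equals $1/T_*$ at $r_*$. So $T<T_*$.

Suppose next that $r\leq r_*$. By (\ref{Ebound}),
$2p(C)\geq W(r)-\eta\geq2p(C_*)-\eta$. As $p'\geq1$, this gives
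$C\geq C_*-\eta/2$, and so $B\leq B_*-u/2$ by (\ref{b2}). Also
$\eta B\leq\eta L\leq q(r)u/3$ by (\ref{b1}). Therefore
\begin{equation}\label{c2}
T=q(r)B+\eta B\leq q(r)\,(B_*-u/6)<q(r_*)B_*=T_* .
\end{equation}

It follows that $\omega_0$ is the only equilibrium for
$\alpha\leq\alpha_d$. Hence $\alpha_c=\alpha_d$, and the equilibria converge
to $\omega_0(\alpha_c)$ as $\alpha\downarrow\alpha_c$.

\emph{The exponent.} Near $(r_*,0)$, the system (\ref{sys}) implies
$T=\Theta(r,u)=\Xi(r,u)$ with the analytic functions
\[
\Theta=\frac L{1/E+1/D},\qquad
\Xi=D\Big[1-u-p^{-1}\Big(\frac{E-D}2\Big)\Big].
\]
At $(r_*,0)$, differentiation at $u=0$ gives $\Theta_r<0<\Xi_r$. The
estimates (\ref{c1}) and (\ref{c2}) apply to $\Theta(r_*,u)$ and
$\Xi(r_*,u)$, respectively, for small $u>0$. They give $\Theta_u<0$ and
$\Xi_u<0$. By the implicit function theorem, the solutions form a single
analytic curve parametrized by $u$, on which
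\[
\frac{dT}{du}\Big|_{u=0}
=\frac{\Theta_u\Xi_r-\Theta_r\Xi_u}{\Xi_r-\Theta_r}<0 .
\]
Thus $u\sim\mathrm{const}\cdot(\alpha-\alpha_c)$ with a positive constant,
and the equilibria are the two states with $d=\pm\sqrt u$.
\end{proof}

\end{document}
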